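# Merging Polynomial Modes in One Pure Logic Program: Call Subsumption Suffices, Variant Tabling Does Not

Claude

*Autonomous unpublished manuscript*

We ask whether one pure logic procedure, run with the leftmost selection rule, can be efficient in all the modes in which its relation is easy to compute. The answer depends on the test that recognizes repeated calls. Take a relation on the ground terms of a finite signature, and a set of modes in each of which all answers can be listed in polynomial time. We construct one definite program whose tabled evaluation with call subsumption takes polynomial time in all these modes, under every scheduling, for queries over the signature whose arguments share no variable. With variant tabling this is impossible in general. We give a bijection on binary words, written with unary function symbols, that is computable in linear time both ways, and for which every definite program builds tables of exponential size in the worst case. The two standard forms of tabling are thus separated by an exponential gap that no rewriting into definite clauses can close.

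## 1 Introduction

A logic procedure describes a relation, and its clauses are meant to serve several modes of use. Payet and Mesnard [13] combine termination inference [11] with non-termination inference, and often obtain the exact set of terminating modes of a procedure. This verdict concerns one program text. When a useful mode turns out to loop, the programmer can rewrite the clauses, or table them so that repeated calls are evaluated once. The last resort is to write one procedure per mode and to dispatch with an extra-logical test such as `var/1`.

We determine whether this last resort can always be avoided at polynomial cost. Suppose that each of several modes of a relation has a polynomial-time algorithm. These algorithms may have nothing in common. Is there one definite program that is polynomial in all the modes? Such a program cannot ask which arguments are instantiated, so the clauses intended for one mode are also tried in the others.

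Tabling comes in two standard forms. *Variant tabling* reuses a table for a call that equals an earlier call up to renaming. *Call subsumption* reuses it for every instance of an earlier call. They give opposite answers. Our contributions are the following.

- **A construction for call subsumption** (Theorem 3.1). For every relation on the ground terms of a finite signature, one definite program is polynomial in all the polynomial modes of the relation. This holds for queries over the signature whose arguments share no variable, whatever the order of the tabling operations.

- **A lower bound for variant tabling** (Theorem 4.4). For a class of bijections on words written with unary function symbols, every definite program has exponential worst-case cost over the two directions. The class contains a very simple linear-time bijection.

- **A separation that is independent of the program** (Section 5). It implies that, for this bijection, the call and success patterns of every program are exponentially large in the worst case.

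Section 2 fixes the notation and the evaluation model. Sections 3 and 4 present the two main results, and Section 5 combines them. Section 6 reviews related works. The lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Logic Programming

We follow [1]. A *program* is a finite set of definite clauses, without cut, negation or built-ins. The language has infinitely many function symbols of each arity, including constants. Only left derivations are considered, and mgu's are idempotent. A ground atom is *true* if it belongs to the least Herbrand model of the program.

For a tuple $\bar t=(t_1,\dots,t_n)$, we write $\bar t[i/s]$ for the result of replacing $t_i$ by $s$. For $m\subseteq[1,n]$, $\bar t_m$ is the subtuple at the positions in $m$. Let $R$ be a set of $n$-tuples of ground terms. A program *defines* $R$ if its true atoms with the distinguished relation symbol $p$ are exactly the $p(\bar w)$ with $\bar w\in R$.

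For an expression $E$, $|E|$ is its number of symbols. Its *size* $\|E\|$ is its number of distinct subterms and atoms, which measures a representation with sharing. If $\theta$ is an mgu of two atoms of $E$, then $\|E\theta\|\le\|E\|$.

### 2.2 Modes

As in [13], a *mode* is a set $m\subseteq[1,n]$, and $[m]$ is the set of queries $p(\bar t)$ with $\bar t_m$ ground. A *multi-mode* $M$ is a set of modes, and $[M]=\bigcup_{m\in M}[m]$.

Let $\Sigma$ be a finite set of function symbols and $R$ a set of $n$-tuples of ground $\Sigma$-terms.

**Definition 2.1** *(Polynomial Mode)* A mode $m$ is *polynomial* for $R$ if some algorithm, given ground $\Sigma$-terms $\bar u$, writes out all $\bar w\in R$ with $\bar w_m=\bar u$ in time polynomial in $|\bar u|$.

**Definition 2.2** *(Admissible Query)* A query of $[M]$ is *admissible* if its arguments are built from $\Sigma$ and variables, and no variable occurs in two different arguments.

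The output arguments of an admissible query may be partially instantiated.

### 2.3 Tabled Evaluation

We use OLD resolution with tabulation [17], with every predicate tabled. An *item* is a pair $\langle A,c\rangle$ of an atom and a clause, each taken up to renaming. The items with first component $A$ form the *table* of $A$. If $\langle A,H\leftarrow\rangle$ is an item, then $H$ is an *answer* of $A$.

To *open* an atom $A$ is to register it as an open call and to create the items $\langle A,(H\leftarrow\mathbf B)\theta\rangle$, where $H\leftarrow\mathbf B$ is a program clause renamed apart and $\theta=mgu(A,H)$.

**Definition 2.3** *(Run)* A *run* on an atomic query $Q$ opens $Q$. It then applies the following operations, in any order, as long as they change something.

- **(Link)** Take an unlinked item $\langle A,H\leftarrow B,\mathbf B\rangle$. If some open call *covers* $B$, link the item to one such call. Otherwise open $B$ and link the item to it.
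- **(Resolve)** Take an item $\langle A,H\leftarrow B,\mathbf B\rangle$ linked to $A'$, and an answer $H'$ of $A'$ renamed apart. If $\theta=mgu(B,H')$ exists, create $\langle A,(H\leftarrow\mathbf B)\theta\rangle$.

In a *variant* run, $A'$ covers $B$ if it is a variant of $B$. In a *subsumptive* run, $A'$ covers $B$ if it is more general than $B$.

The *cost* of a set of items is the sum of the numbers $\|A\|+\|c\|$ over its items. The cost of a run is that of the items it creates. For a fixed program, a finite run can be carried out in time polynomial in $|Q|$ and its cost.

Both kinds of runs are sound and complete [17]. Every answer of $A$ is an instance of $A$ and a logical consequence of the program. When a run has stopped, every true instance of an open call is an instance of one of its answers.

We write $Tab(Q)$ for the set of all items that variant runs on $Q$ can create. A variant run that stops has created all of them.

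**Lemma 2.4** *Let $\delta$ be a finite prefix of a left derivation of $Q$, and let $\Theta$ be the composition of its mgu's. Suppose that some step of $\delta$ selects $A$ and uses the input clause $H\leftarrow B_1,\dots,B_r$. Suppose also that the later steps of $\delta$ form exactly a refutation of the resulting instance of $B_1,\dots,B_s$, where $0\le s\le r$. Then*
$$\langle A,(H\leftarrow B_{s+1},\dots,B_r)\Theta\rangle\in Tab(Q).$$
*Conversely, every item of $Tab(Q)$ arises in this way.*

## 3 Merging Modes Using Call Subsumption

**Theorem 3.1** *Let $R$ be a set of $n$-tuples of ground terms over a finite signature $\Sigma$. Let $M=\{m_1,\dots,m_k\}$ be a non-empty set of polynomial modes for $R$. There are a program $P$ defining $R$ and a polynomial $\pi$ such that every subsumptive run of $P$ on an admissible query $Q$ has cost at most $\pi(|Q|)$.*

In particular, each such run stops in polynomial time and returns all solutions of $Q$. The construction starts from a familiar observation.

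**Example 3.2** Let the facts for `step` describe the moves of a machine, and add:

```
reach(C,C).
reach(C,D) :- step(C,E), reach(E,D).
```

If $c$ is ground, the query $reach(c,D)$ runs the machine forwards. If $d$ is ground, the query $reach(C,d)$ is more general than all its recursive calls. A subsumptive run opens none of them, and its Resolve operations run the machine backwards from $d$. A variant run opens a new table for every partially instantiated configuration that it meets. □

Thus a call with a variable in place of the configuration suspends the forward computation. We shall produce such a call exactly when the inputs of a machine are missing. We must also give the backward computation a ground starting point and keep it small.

### 3.1 Machines for Single Modes

A *rule* is a pair $a\to a'$ of non-variable terms whose root symbols are outside $\Sigma$, with $Var(a')\subseteq Var(a)$. Rules rewrite ground terms at the root only. Let $start_j$, $fin$ and $scan$ be function symbols outside $\Sigma$.

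Given a set $\mathcal R_j$ of rules and a tuple $\bar s$ with $\bar s_{m_j}$ ground, let $Reach_j(\bar s)$ be the set of terms obtained from $start_j(\bar s_{m_j})$ in zero or more rewriting steps.

**Lemma 3.3** *For each $j$ there is a finite set $\mathcal R_j$ of rules with the following properties, whenever $\bar s_{m_j}$ is ground.*

1. *$fin(\bar w)\in Reach_j(\bar s)$ iff $\bar w\in R$ and $\bar w_{m_j}=\bar s_{m_j}$.*
2. *The total number of symbols in $Reach_j(\bar s)$ is polynomial in $|\bar s_{m_j}|$.*

### 3.2 The Merged Program

Below, $\bar X=(X_1,\dots,X_n)$, $f$ ranges over $\Sigma$, and $\bar Z$ is a tuple of distinct new variables. The indices $i$ and $j$ range over $[1,n]$ and $[1,k]$. The rule $a\to a'$ ranges over $\mathcal R_j$ and shares no variable with $\bar X$. We write $m_j=\{i_1,\dots,i_b\}$. The program $P$ has three parts.

*The stages*, one for each mode:

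$$
\begin{array}{ll}
\text{(S1)} & h_j(\bar X)\leftarrow r_j(X_{i_1},\bar X[i_1/Y_1]),\ \dots,\ r_j(X_{i_b},\bar X[i_b/Y_b]),\ r_j(start_j(\bar X_{m_j}),\bar X)\\
\text{(S2)} & r_j(f(\bar Z),\bar X)\leftarrow\\
\text{(S3)} & r_j(a,\bar X)\leftarrow r_j(a',\bar X),\ v_j(\bar X,a)\\
\text{(S4)} & r_j(fin(\bar X),\bar X)\leftarrow h_{j+1}(\bar X)\\
\text{(S5)} & h_{k+1}(\bar X)\leftarrow
\end{array}
$$

*The front end*, in which $e_1$ stands for $p$ and $e_{n+1}$ for $h_1$:

$$
\begin{array}{ll}
\text{(F1)} & e_i(\bar X)\leftarrow g_i(\bar X[i/scan([X_i],X_i)])\\
\text{(F2)} & g_i(\bar X[i/f(\bar Z)])\leftarrow\\
\text{(F3)} & g_i(\bar X[i/scan([S|L],X_i)])\leftarrow g_i(\bar X[i/S]),\ next([S|L],L'),\\
& \qquad\qquad g_i(\bar X[i/scan(L',X_i)]),\ pend(X_i,[S|L])\\
\text{(F4)} & g_i(\bar X[i/scan([\,],X_i)])\leftarrow e_{i+1}(\bar X)
\end{array}
$$

*The checks*:

$$
\begin{array}{ll}
step_j(a,a')\leftarrow & next([f(\bar Z)|L],[\bar Z|L])\leftarrow\\
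v_j(\bar X,start_j(\bar X_{m_j}))\leftarrow & pend(U,[U])\leftarrow\\
v_j(\bar X,C')\leftarrow v_j(\bar X,C),\ step_j(C,C')\qquad & pend(U,L')\leftarrow pend(U,L),\ next(L,L')
\end{array}
$$

Here is the intuition. The first $b$ body atoms of (S1) are *probes*. Each one moves an input of machine $j$ into the place of the configuration. If this input is ground, the probe succeeds by (S2) and has no effect. If it is a variable, the probe is general enough to cover the whole forward computation of machine $j$. Clause (S4) then passes the unchanged tuple to the next stage.

Some stage finds its inputs ground and computes the solutions. These return to the suspended stages, which run backwards. As the tuple is now ground, the check $v_j$ can discard every configuration that is not on the actual forward computation. So the machines need not be reversible.

The front end uses the same device to replace each non-ground argument by a new variable. It traverses a term $t$ through its *pending lists*: $[t]$ is a pending list of $t$, and if $[f(\bar s)|L]$ is one, with $f\in\Sigma$, then so is $[\bar s|L]$. A term has at most $|t|+1$ pending lists. The empty list is one of them iff $t$ is a ground $\Sigma$-term.

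The *control argument* of an $r_j$-atom is its first argument, and that of a $g_i$-atom is its $i$-th argument. An atom is *trivial* if it has a control argument with root in $\Sigma$, or if its relation symbol is $next$ or $step_j$. A trivial atom unifies with no clause head other than a fact.

**Lemma 3.4** *(Meaning) The following hold for ground atoms.*

1. *$v_j(\bar w,c)$ is true iff $c\in Reach_j(\bar w)$, and $pend(w,L)$ is true iff $L$ is a pending list of $w$.*
2. *If $r_j(c,\bar w)$ is true and non-trivial, then $h_{j+1}(\bar w)$ is true, $c$ rewrites to $fin(\bar w)$ in zero or more steps, and $c\in Reach_j(\bar w)\cup\{fin(\bar w)\}$.*
3. *A true non-trivial $g_i$-atom has the form $g_i(\bar w[i/scan(L,w_i)])$, where $e_{i+1}(\bar w)$ is true and $L$ is empty or a pending list of $w_i$.*
4. *For $j\le k$ and $i\le n$, each of $h_j(\bar w)$ and $e_i(\bar w)$ is true iff $\bar w\in R$. Hence $P$ defines $R$.*

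### 3.3 The Cost of a Run

Fix an admissible query $Q=p(\bar q)$. We use the following notation.

- $\bar t$ is obtained from $\bar q$ by replacing the non-ground arguments by distinct new variables.
- $\bar q^{\,i}=(t_1,\dots,t_{i-1},q_i,\dots,q_n)$, so that $\bar q^{\,1}=\bar q$ and $\bar q^{\,n+1}=\bar t$.
- $l$ is the least index such that $\bar t_{m_l}$ is ground.
- $W$ is the set of instances of $\bar t$ in $R$.

As $m_l$ is polynomial, the total number of symbols in $W$ is polynomial in $|Q|$.

**Definition 3.5** *(Main Calls, Check Calls)* The *main calls* are the variants of the following atoms, where $V$ is a new variable:

- **(M1)** $e_i(\bar q^{\,i})$, for $i\le n$;
- **(M2)** $g_i(\bar q^{\,i}[i/scan(L,q_i)])$, where $L$ is a pending list of $q_i$;
- **(M3)** $g_i(\bar q^{\,i}[i/V])$, where $q_i$ is not ground;
- **(M4)** $h_j(\bar s)$, where either $\bar s=\bar t$ and $j\le l$, or $\bar s\in W$ and $j\le k+1$;
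- **(M5)** $r_j(c,\bar s)$, where $j\le k$ and $\bar s$ are as in (M4), $\bar s_{m_j}$ is ground, and $c\in Reach_j(\bar s)$;
- **(M6)** $r_j(V,\bar t)$, for $j<l$.

The *check calls* are the atoms $v_j(\bar w,u)$ and $pend(w_i,u)$, where $\bar w\in W$ and $u$ is any term.

Let $\mathcal A$ be the set of ground atoms
$$e_i(\bar w),\qquad g_i(\bar w[i/scan(L,w_i)]),\qquad h_j(\bar w),\qquad r_j(c,\bar w),$$
where $\bar w\in W$, $L$ is a pending list of $w_i$, and $c\in Reach_j(\bar w)$. By Lemma 3.3, both $\mathcal A$ and the set of main calls, taken up to renaming, have polynomial total size.

**Lemma 3.6** *(Answers) If a non-trivial instance of a main call is a logical consequence of $P$, then it belongs to $\mathcal A$.*

**Lemma 3.7** *(Calls) In a subsumptive run on $Q$, resolving a trivial atom with an answer has the same effect as resolving it with a fact of $P$. Moreover, every open call is a main call, a check call or a trivial atom.*

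*Proof of Theorem 3.1.* By Lemma 3.4, $P$ defines $R$. Consider a subsumptive run on $Q$, and the three kinds of open calls given by Lemma 3.7.

The answers of a main call lie in $\mathcal A$, apart from at most $|\Sigma|$ trivial ones. By Lemma 3.4(1), the answers of a check call are ground and have polynomial total size. A trivial call has a bounded number of answers. So each item has polynomially many successors under Resolve. Clause bodies have bounded length, so each table has polynomially many items.

The clause of an item is obtained by unifying its call, a program clause and a bounded number of answers. Its size is at most the sum of their sizes, and for a trivial atom we may count a fact in place of the answer. Hence an open call of polynomial size has a table of polynomial cost.

It remains to bound the number and the size of the open calls. This has been done for the main calls. An open check call either occurs in an item of a main table, or is $v_j(\bar w,C)$ or $pend(w_i,L)$ with $\bar w\in W$ and $C$, $L$ variables. An open trivial call occurs in an item of a main table or of a check table. So the three kinds, in this order, each contribute a polynomial cost. □

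## 4 A Lower Bound for Variant Tabling

In this section $0$ and $1$ are unary function symbols, $nil$ is a constant, and $n$ denotes the length of a word. For a binary word $w$ and a term $t$, $w\cdot t$ is the term obtained by applying the letters of $w$ to $t$. For instance, $01\cdot nil=0(1(nil))$. The *graph* of a function $F$ on words is the set of pairs $(x\cdot nil,F(x)\cdot nil)$.

For a program $P$, let $T_P(n)$ be the largest cost of $Tab(Q)$, where $Q$ ranges over the queries $p(w\cdot nil,Y)$ and $p(X,w\cdot nil)$ with $w$ of length at most $n$. It may be infinite.

### 4.1 Scattering Bijections

A derivation instantiates a word from left to right. One might therefore expect a bijection to be hard as soon as long prefixes of $x$ and $F(x)$ are unrelated. This is false.

**Example 4.1** The following program defines word reversal, with `o` and `i` standing for $0$ and $1$.

```
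p(X,Y) :- r(X,Y,nil).
r(nil,Y,Y).
r(o(X),Y,Z) :- r(X,Y,W), eq(W,o(Z)).
r(i(X),Y,Z) :- r(X,Y,W), eq(W,i(Z)).
eq(X,X).
```

In mode $\{1\}$, there is one $r$-call for each suffix of the input, and it has one answer. In mode $\{2\}$, all recursive calls are variants of $r(X,y\cdot nil,W)$, which has one answer for each prefix of $y$. So $T_P$ is polynomial, although the first halves of a random word and of its reversal are independent. The calls forget letters, and the answers recover them later. □

We therefore require independence of factors at arbitrary positions. For a word $x$ and an interval $I$ of positions, $x_I$ is the corresponding factor.

**Definition 4.2** *(Scattering)* Let $d\ge1$ be an integer. A length-preserving bijection $F$ on binary words is *$d$-scattering* if the following holds for every $\mu\ge1$. For all intervals $I,J\subseteq[1,d\mu]$ with at most $\mu$ elements each, the map $x\mapsto(x_I,F(x)_J)$ on words of length $d\mu$ takes each of its $2^{|I|+|J|}$ possible values equally often.

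**Example 4.3** Write a word as $abcz$, where $a$, $b$, $c$ have the same length and $z$ has at most two letters. With $\oplus$ denoting bitwise addition modulo 2, put
$$F_3(abcz)=(a\oplus b)\,(b\oplus c)\,(a\oplus b\oplus c)\,z .$$
If $a',b',c'$ are the three output blocks, then $a=b'\oplus c'$, $b=a'\oplus b'\oplus c'$ and $c=a'\oplus c'$. So $F_3$ and its inverse are computable in linear time.

At length $3\mu$, an interval with at most $\mu$ elements meets each residue $r$ modulo $\mu$ at most once. For each $r$, the pair $(x_I,F_3(x)_J)$ thus contains at most one of $a_r,b_r,c_r$, and at most one of $a_r\oplus b_r$, $b_r\oplus c_r$, $a_r\oplus b_r\oplus c_r$. Two such linear forms are independent, and different residues involve different bits. Hence $F_3$ is $3$-scattering. □

**Theorem 4.4** *For every $d$ there is a constant $\varepsilon>0$ with the following property. If a program $P$ defines the graph of a $d$-scattering bijection, with words written as above, then $T_P(n)\ge2^{\varepsilon n}$ for all sufficiently large $n$.*

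We fix such a program $P$ and its bijection $F$ for the rest of the section. Note that $F$ is computable, because $P$ defines its graph.

### 4.2 Records

We compare the two modes through the derivations of the most general query $p(X,Y)$. A *partial word* is a term $s=w\cdot U$, where $U$ is a variable or $nil$. We put $tail(s)=U$.

**Definition 4.5** *(Record Graph)* A *record* is a triple $(s,t,c)$ of two partial words and a clause, up to a common renaming. The initial record is
$$\rho_0=(X,\ Y,\ p(X,Y)\leftarrow p(X,Y)).$$
A record $(s,t,H\leftarrow B,\mathbf B)$ has two kinds of outgoing edges.

- A *call edge* leads to $(tail(s),tail(t),H'\leftarrow\mathbf B')\theta$, where $H'\leftarrow\mathbf B'$ is a clause of $P$ renamed apart and $\theta=mgu(B,H')$.
- A *skip edge* leads to $(s,t,H\leftarrow\mathbf B)\theta$, where $\theta$ is a computed answer substitution of $B$ whose variables outside $B$ are new.

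An edge exists only if $tail(s)\theta$ and $tail(t)\theta$ are partial words $u\cdot U$ and $v\cdot V$. It then *reads* $u$ on the first track and $v$ on the second. A path reads the concatenation of what its edges read.

A record describes the clause being executed, together with the letters of $X$ and $Y$ fixed since this clause was entered. The edge relation is recursively enumerable. The next lemma says that, if the tables are small, then either track alone leaves few possibilities for the current record.

**Lemma 4.6** *(Few Records) Suppose that $T=T_P(n+1)$ is finite, and let $w$ be a word of length at most $n$. At most $3(T+3)^6$ records are reachable from $\rho_0$ by paths that read $w$ on the first track. The same holds for the second track.*

### 4.3 The Information in a Record

We use prefix Kolmogorov complexity $K$ and three standard facts about it [10]. Logarithms are binary, and hidden constants may depend on $P$ and $d$.

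- For each $n$, some word $x$ of length $n$ has $K(x)\ge n$.
- If $\alpha$ belongs to a set of at most $N$ objects that can be enumerated from $\beta$, then $K(\alpha\mid\beta)\le\log N+O(\log\log N)$.
- (Symmetry of information) $K(\alpha,\beta)=K(\alpha)+K(\beta\mid\alpha)+O(\log K(\alpha,\beta))$.

Let $n=d\mu$. Choose $x$ of length $n$ with $K(x)\ge n$, and put $y=F(x)$. Let $u$ be a factor of $x$ and $v$ a factor of $y$. Suppose that both have length at most $\mu$, or that one of them is empty. Then exactly $2^{n-|u|-|v|}$ words give the same two factors at the same positions. So $x$ is described by $(u,v)$, by $n$ and the positions, and by $n-|u|-|v|$ further bits. It follows that
$$K(u,v)\ge|u|+|v|-O(\log n).\tag{1}$$

**Lemma 4.7** *(A Record of Medium Complexity) For large $\mu$, there is a path from $\rho_0$ that reads a prefix of $x$ and a prefix of $y$, and such that:*

1. *its last record has complexity at least $\mu/10$;*
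2. *all its records have complexity at most $\mu/5+O(1)$;*
3. *each of its edges reads at most $\mu/4$ letters on each track.*

We now show that, along a stretch that reads two independent factors, the complexity of a record can little more than double. A bounded number of such stretches covers the whole path.

*Proof of Theorem 4.4.* Let $n=d\mu$ with $\mu$ large, and let $T=T_P(n+1)$. We may assume $T\le2^n$. Put $N=3(T+3)^6$.

Take the path of Lemma 4.7. Cut it greedily into maximal segments that read at most $\mu$ letters on each track. Every segment but the last reads more than $3\mu/4$ letters on some track. The path reads at most $2d\mu$ letters in all. So there are fewer than $8d/3+1\le4d$ segments.

Consider a segment from $\rho$ to $\rho'$ that reads $u$ and $v$. Let $w$ be the word read on the first track before this segment. From $\rho$ and $u$, we can enumerate the records reachable from $\rho$ by paths that read $u$ on the first track. Each of them is reachable from $\rho_0$ by a path that reads $wu$. By Lemma 4.6 there are at most $N$ of them, and $\rho'$ is one. The same argument applies to the second track, so
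$$K(\rho'\mid u),\ K(\rho'\mid v)\ \le\ K(\rho)+\log N+O(\log n).\tag{2}$$

All the complexities involved are $O(n)$. By symmetry of information,
$$
\begin{aligned}
K(u,v)&\le K(\rho')+K(u\mid\rho')+K(v\mid\rho')+O(\log n)\\
&\le K(u)+K(v)+K(\rho'\mid u)+K(\rho'\mid v)-K(\rho')+O(\log n).
\end{aligned}
$$
We have $K(u)+K(v)\le|u|+|v|+O(\log n)$. With (1) and (2), this gives
$$K(\rho')\le2K(\rho)+2\log N+O(\log n).$$

Apply this inequality to the segments in turn, starting from $K(\rho_0)=O(1)$. We obtain
$$\mu/10\le2^{4d+1}\log N+O(\log n).$$
Since $\log N\le6\log T+O(1)$, it follows that
$$\log T_P(n+1)\ge\frac{n}{120\,d\,16^d}-O(\log n).$$
This holds for all large multiples $n$ of $d$, and $T_P$ is non-decreasing. So $\varepsilon=1/(200\,d\,16^d)$ will do. □

## 5 An Application: Separating Evaluation Strategies

Let $R_3$ be the graph of the bijection $F_3$ of Example 4.3, with $\Sigma=\{0,1,nil\}$ and $M=\{\{1\},\{2\}\}$. Both modes are polynomial for $R_3$. Every query of $[M]$ over $\Sigma$ is admissible, because one of its two arguments is ground.

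**Theorem 5.1** *Consider queries over $\Sigma$.*

1. *For each mode $m\in M$, some program defining $R_3$ has variant runs of polynomial cost on $[m]$.*
2. *Some program defining $R_3$ has subsumptive runs of polynomial cost on all of $[M]$.*
3. *There is an $\varepsilon>0$ such that every program $P$ defining $R_3$ has $T_P(n)\ge2^{\varepsilon n}$ for all large $n$.*

*Proof.* For item 1, let $m=m_j$ and take the rules of Lemma 3.3. Use the clauses $p(\bar X)\leftarrow r(start_j(\bar X_{m_j}),\bar X)$ and $r(fin(\bar X),\bar X)\leftarrow$, together with $r(a,\bar X)\leftarrow r(a',\bar X)$ for each rule. A query opens one $r$-call per reachable configuration, and each has at most one answer. Items 2 and 3 follow from Theorems 3.1 and 4.4. □

Consequently, no transformation between definite programs that preserves the relation defined by $p$ lets variant tabling simulate call subsumption on the same queries with polynomial overhead.

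The lower bound can also be stated without tables. As in [13], let $calls_P(Q)$ be the set of atoms selected in the left derivations of $Q$ after the first step. Let $S_P(Q)$ consist of $Q$, the atoms of $calls_P(Q)$, and the computed instances of all these atoms, up to renaming. These are the call and success patterns that the binary unfoldings of $P$ describe [4].

**Corollary 5.2** *For every program $P$ defining $R_3$ there is an $\varepsilon'>0$ such that, for all large $n$, some query $Q=p(w\cdot nil,Y)$ or $Q=p(X,w\cdot nil)$ with $|w|\le n$ has a set $S_P(Q)$ of total size at least $2^{\varepsilon'n}$.*

*Proof.* Let $b$ bound the length of the clause bodies, and let $S$ be the total size of $S_P(Q)$. By Lemma 2.4, the calls and answers of $Tab(Q)$ belong to $S_P(Q)$. An item is determined by a call, a clause and at most $b$ answers, and it has size $O(S)$. So $Tab(Q)$ has cost $O(S^{b+2})$, and Theorem 5.1(3) applies. □

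## 6 Related Works

Modes and multi-modes are taken from Payet and Mesnard [13], whose notion of optimality refers to a fixed program. Their analysis looks for a later call that is more general than an earlier one, and deduces a loop. Call subsumption uses the opposite comparison to avoid evaluating a call. Verbaeten, De Schreye and Sagonas [20] give termination criteria for tabled programs, again for a given program. Here the relation is fixed and the program varies.

Tabling goes back to Tamaki and Sato [17], and Chen and Warren [3] developed it for general programs. Rao, Ramakrishnan and Ramakrishnan [15] implement call subsumption. The closest comparison of the two forms is by Tekle and Liu [19], who analyze their complexity on Datalog programs and show that subsumption can be asymptotically better. For a fixed Datalog program, both forms are polynomial in the data. We know of no earlier exponential separation that holds against every definite program for a relation, and of no counterpart of Theorem 3.1.

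Example 3.2 is folklore. The dependence of linear recursion on the binding pattern is well studied in deductive databases [12], and backward execution of machines is the subject of reversible computing [2]. The simulation of Turing machines by Horn clauses, behind Lemma 3.3, is classical [18]. What Section 3 adds is the use of probes, chained stages and forward checks to combine unrelated algorithms.

Kiselyov, Byrd, Friedman and Shan [9] write pure arithmetic predicates that terminate without mode restrictions, provided that the arguments share no variable. Definition 2.2 makes the same assumption about sharing. Their programs need no tabling, but they are designed for particular relations. Tabular evaluation has also been used to run one grammar for both parsing and generation [7, 16].

Pippenger [14] proved that pure Lisp is slower than impure Lisp by a logarithmic factor on an on-line problem. Hillerström, Lindley and Longley [8] proved a speed-up from control operators. Theorem 5.1 is a result of the same kind for logic programming. Its lower bound uses the incompressibility method [10]. The principle that an object simple relative to each of two independent words must itself be simple is standard in the theory of common information [5, 6].

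## 7 Conclusion

With call subsumption, one pure procedure can serve all the polynomial modes of a ground relation over a finite signature, on admissible queries. With variant tabling this fails for a linear-time bijection, however the program is written.

Both results have limits. Theorem 3.1 does not cover variables shared between arguments, or relations with non-ground answers, and we have not tried to minimize its polynomial. Theorem 4.4 is asymptotic, with a very small constant. Its proof relies on words being instantiated from left to right, so it does not cover lists of bits, whose elements can be instantiated in any order. Is there a hard bijection on such lists? Does the lower bound survive when calls are compared by variance but answers by subsumption? Can Theorem 3.1 be extended to queries with shared variables?

## A Proofs

### A.1 Proof of Lemma 2.4

We use induction on the length of $\delta$, and for a given $\delta$ we treat later steps first.

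Let $s=0$. Then $A$ is either $Q$ or the first body atom of an item that the induction hypothesis provides for $\delta$ without its last step. So a variant of $A$ can be opened, which creates the required item.

Let $s>0$. The induction hypothesis provides the item for $s-1$. Applied to the step that selects the instance of $B_s$, it also provides the corresponding answer. Resolve combines them into the required item.

The converse follows by induction on a run. Opening a call extends a derivation by one step. An answer comes from a refutation of its call, and this refutation can be replayed whenever a variant of the call is selected. □

### A.2 Proof of Lemma 3.3

The rules work in four phases. Each phase has its own root symbols, and each $f\in\Sigma$ has a code $c_f$.

1. Put the inputs on a stack and write them on a tape, using rules $q([f(\bar Z)|L],E)\to q([\bar Z|L],[c_f|E])$. This phase blocks on a symbol outside $\Sigma$.
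2. Simulate a deterministic polynomial-time Turing machine that lists the matching tuples of $R$ in postfix notation. A configuration is a term $q(Left,Right)$, and each transition gives finitely many rules.
3. Move non-deterministically to the beginning of one tuple in this list.
4. Rebuild this tuple $\bar w$ on a stack, using rules $q'([c_f|E],[Z_r,\dots,Z_1|L])\to q'(E,[f(Z_1,\dots,Z_r)|L])$, and end in $fin(\bar w)$.

Only the third phase branches, and it has polynomially many outcomes. Each rewriting sequence has polynomial length and consists of terms with polynomially many symbols. □

### A.3 Proof of Lemma 3.4

Item 1 is immediate from the checks.

For item 2, use induction on a proof tree. Its root uses (S3) or (S4). The case (S4) is clear. In the case (S3), $c$ rewrites in one step to a term $c'$ such that $r_j(c',\bar w)$ is true and non-trivial, so the induction hypothesis applies. The atom $v_j(\bar w,c)$ gives $c\in Reach_j(\bar w)$. Item 3 is proved in the same way from (F3) and (F4).

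For item 4, suppose that $h_j(\bar w)$ is true, with $j\le k$. Then $r_j(start_j(\bar w_{m_j}),\bar w)$ is true. By item 2, $fin(\bar w)\in Reach_j(\bar w)$, so $\bar w\in R$. If $e_i(\bar w)$ is true, then repeated use of (F1) and item 3 shows that $h_1(\bar w)$ is true, so again $\bar w\in R$.

Conversely, let $\bar w\in R$. We use downward induction on $j$, starting from (S5). If $h_{j+1}(\bar w)$ is true, then so is $r_j(fin(\bar w),\bar w)$. Following a rewriting sequence backwards with (S3), we find that $r_j(start_j(\bar w_{m_j}),\bar w)$ is true. The probes hold by (S2), so $h_j(\bar w)$ is true. In the same way, (F4), (F3) and (F1) lead from $e_{i+1}(\bar w)$ to $e_i(\bar w)$, backwards along the pending lists of $w_i$. □

### A.4 Proof of Lemma 3.6

Replace the variables of the atom by constants that occur neither in $P$ nor in $\Sigma$. The result is a true non-trivial instance of the same main call. No atom of $\mathcal A$ contains these constants, so it suffices to treat ground instances. We apply Lemma 3.4.

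For (M1), (M2) and (M3), items 3 and 4 give the required form with $\bar w\in R$. This tuple agrees with $\bar q$ on the ground arguments of $Q$. In the case (M3) this uses the fact that $q_i$ is not one of them. So $\bar w\in W$. The empty list is a pending list of $w_i$, because $w_i$ is a ground $\Sigma$-term.

For (M4), use item 4 if $j\le k$. If $j=k+1$, then $\bar s\in W$ by definition.

For (M5), an instance $r_j(c,\bar w)$ has $fin(\bar w)\in Reach_j(\bar s)$ by item 2. So $\bar w\in R$. As $\bar w$ is an instance of $\bar s$, we get $\bar w\in W$ and $c\in Reach_j(\bar w)$.

For (M6), item 2 shows that $h_{j+1}(\bar w)$ is true, and $j+1\le l\le k$. So $\bar w\in R$, hence $\bar w\in W$. Then $fin(\bar w)\in Reach_j(\bar w)$, and item 2 gives $c\in Reach_j(\bar w)$. □

### A.5 Proof of Lemma 3.7

Let $B$ be a trivial atom covered by $A'$. The head of an item is an instance of the head of the clause from which the item stems. So an answer of $A'$ that unifies with $B$ stems from a fact $H$, and is the most general common instance of $A'$ and $H$. As $B$ is an instance of $A'$, unifying $B$ with this answer is equivalent to unifying it with $H$. This proves the first claim. In particular, resolving a trivial $g_i$-atom or $r_j$-atom does not instantiate its item.

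We prove the second claim by induction on the run. The query is the main call (M1) with $i=1$. For each kind of open call, we follow the items of its table from their creation and inspect the atoms that they select. Two observations are used.

- **(O1)** An item is linked before it is resolved. So once the evaluation of a clause body has passed an atom $B$, some open call covers $B$, and no instance of $B$ is opened afterwards.
- **(O2)** A resolved atom becomes a logical consequence of $P$. If it is then a non-trivial instance of a main call, it belongs to $\mathcal A$ by Lemma 3.6. So if the recursive atom preceding $pend$ in (F3), or $v_j$ in (S3), is an instance of a main call, then the final atom is a check call.

*(M1).* Clause (F1) selects a call (M2).

*(M2) with $L=[\,]$.* Then $q_i$ is ground, and (F4) selects $e_{i+1}(\bar q^{\,i+1})$. This is a call (M1), or a call (M4) if $i=n$.

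*(M2) with $L=[s|L_0]$.* Only (F3) applies, and unification with its head does not instantiate the call.

If $s$ is not a variable, the first two body atoms are trivial. Their only effect is to bind $L'$ to the next pending list of $q_i$. The third atom is therefore a call (M2).

If $s$ is a variable, it occurs in $q_i$. Since $Q$ is admissible, it occurs in no other argument of $\bar q^{\,i}$. So the first body atom is the call (M3). The second is trivial. The third is an instance of (M3), and by (O1) it is not opened.

In both cases the fourth atom is a check call, by (O2).

*(M3).* In (F3), the first and third body atoms are instances of (M3) itself, so they are not opened. The second is trivial, and the fourth is a check call. Clause (F4) leaves $X_i$ free, so it selects a variant of $e_{i+1}(\bar q^{\,i+1})$.

*(M4).* For $j=k+1$ only a fact applies. Let $j\le k$. If $\bar s_{m_j}$ is ground, all probes are trivial, and the last atom of (S1) is a call (M5).

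Otherwise $\bar s=\bar t$ and $j<l$. A probe for a position at which $\bar t$ is ground is trivial. The first probe for a position at which $\bar t$ has a variable is the call (M6), because this variable occurs only once in $\bar t$. Every later probe for such a position keeps all the ground arguments of $\bar t$, and so does the last atom of (S1). These atoms are instances of (M6), and by (O1) they are not opened.

*(M5).* Clause (S3) selects $r_j(c',\bar s)$, where $c$ rewrites to $c'$. This is a call (M5), and it is followed by a check call. Clause (S4) applies only if $c=fin(\bar w)$ for an instance $\bar w$ of $\bar s$. Then $\bar w\in W$, and $h_{j+1}(\bar w)$ is a call (M4).

*(M6).* Clause (S3) selects an instance of (M6) itself, followed by a check call. Clause (S4) selects $h_{j+1}(\bar t)$ with $j+1\le l$, which is a call (M4).

Finally, the table of a check call selects only check calls and trivial atoms. The table of a trivial call selects nothing. □

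### A.6 Proof of Lemma 4.6

By symmetry, we treat the first track. We first show that every record $(s,t,c)$ reachable from $\rho_0$ has the following property.

$(*)$ Each of $s$ and $t$ is a subterm of the head of $c$, or $nil$, or a variable that does not occur in $c$.

This holds for $\rho_0$, and skip edges preserve it. Consider a call edge with selected atom $B$. If $tail(s)$ is a variable of $B$, its image is a subterm of the new head $B\theta$. Otherwise $tail(s)$ is $nil$, or a variable that is unchanged and absent from the new clause. The same holds for $t$. This proves $(*)$.

Now take a non-empty path from $\rho_0$ to $\rho=(s,t,c)$ that reads $w$ on the first track. Replace each call edge by its resolution step, and each skip edge by a refutation of its selected atom. This gives a prefix $\delta$ of a left derivation of $p(X,Y)$. Its composed substitution $\Theta$ satisfies $X\Theta=w\cdot U$, where $U=tail(s)$. The clause $c$ is the one that Lemma 2.4 attaches to $\delta$ and to the step of the last call edge. If there is no call edge, take the first step of $\delta$ instead.

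If $U=nil$, put $z=w$ and let $\sigma$ be the empty substitution. If $U$ is a variable, choose a letter $b\in\{0,1\}$, and put $z=wb$ and $\sigma=\sigma_b=\{U/b\cdot nil\}$.

The substitution $\Theta$ is an mgu of the equations solved along $\delta$. After adding the equation $X=z\cdot nil$, the system has the mgu $\Theta\sigma$. Solving the added equation first shows that the clauses of $\delta$ also give a prefix of a left derivation of $p(z\cdot nil,Y)$. By Lemma 2.4, $c\sigma$ is the clause of an item of $Tab(p(z\cdot nil,Y))$.

As $|z|\le n+1$, there are at most $T$ such clauses, each with at most $T$ subterms. By $(*)$, each of $s\sigma$ and $t\sigma$ is a subterm of $c\sigma$, or $nil$, or $b\cdot nil$, or a variable absent from $c\sigma$. Moreover $s\sigma$ is ground. So for each $z$ there are at most $T(T+3)^2$ possibilities for $\rho\sigma$, up to renaming.

If $U=nil$, then $\rho=\rho\sigma$. If $U$ is a variable, then $\rho$ is determined by the pair $(\rho\sigma_0,\rho\sigma_1)$. Indeed, the occurrences of $U$ are exactly the positions where the first triple has the symbol $0$ and the second has the symbol $1$. Counting $\rho_0$ as well, the number of records is at most
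$$1+(T+3)^3+(T+3)^6\le3(T+3)^6.\qquad\square$$

### A.7 Proof of Lemma 4.7

By completeness of left derivations, $p(X,Y)$ has a refutation whose computed instance is more general than $p(x\cdot nil,y\cdot nil)$. All ground instances of this computed instance lie in the graph of $F$, so it is ground and equals $p(x\cdot nil,y\cdot nil)$. Throughout the refutation, $X$ and $Y$ are thus bound to partial words that spell prefixes of $x$ and $y$.

Follow this refutation and list records, starting with $\rho_0$. When a clause is entered, list the target of the corresponding call edge. When an atom has been completely solved, list the target of the corresponding skip edge, which leaves the record in which this atom was selected. If several atoms are completed at once, take the innermost first. The list ends with a record whose first component is $x\cdot nil$, so its complexity is at least $n-O(1)$.

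Each listed record other than $\rho_0$ is reached by an edge from an earlier one. The target of a call edge is computable from its source and the number of a clause. The target of a skip edge is computable from its source and from the last record of the clause that solved the atom $B$. Indeed, this earlier record has the head $B\theta$, and matching $B$ against a new variant of $B\theta$ recovers the effect of $\theta$ up to renaming.

Let $\rho^*$ be the first listed record of complexity at least $\mu/10$. For large $\mu$, it exists and differs from $\rho_0$. It is computable from at most two earlier records and $O(1)$ bits, so $K(\rho^*)\le\mu/5+O(1)$. Following the edges backwards from $\rho^*$ gives a path from $\rho_0$ through earlier records. This path reads prefixes of $x$ and $y$, and it satisfies items 1 and 2.

Let an edge of this path read $u$ on the first track. Then $u$ is a suffix of the word in the first component of its target, so $K(u)\le\mu/5+O(\log n)$. By (1) with $v$ empty,
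$$|u|\le\mu/5+O(\log n)\le\mu/4$$
for large $\mu$. The second track is treated in the same way. □

## References

[1] K. R. Apt. *From Logic Programming to Prolog*. Prentice Hall, 1997.

[2] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development* 17(6), 1973.

[3] W. Chen and D. S. Warren. Tabled evaluation with delaying for general logic programs. *Journal of the ACM* 43(1), 1996.

[4] M. Codish and C. Taboch. A semantic basis for the termination analysis of logic programs. *Journal of Logic Programming* 41(1), 1999.

[5] P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory* 2, 1973.

[6] D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences* 60(2), 2000.

[7] K. Hasida. Emergent parsing and generation with generalized chart. *COLING*, 1994. arXiv:cmp-lg/9406025.

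[8] D. Hillerström, S. Lindley and J. Longley. Effects for efficiency: asymptotic speedup with first-class control. *ICFP*, 2020. arXiv:2007.00605.

[9] O. Kiselyov, W. E. Byrd, D. P. Friedman and C.-c. Shan. Pure, declarative, and constructive arithmetic relations. *FLOPS*, 2008.

[10] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd edition. Springer, 2008.

[11] F. Mesnard and R. Bagnara. cTI: a constraint-based termination inference tool for ISO-Prolog. *Theory and Practice of Logic Programming* 5(1–2), 2005.

[12] J. F. Naughton, R. Ramakrishnan, Y. Sagiv and J. D. Ullman. Efficient evaluation of right-, left-, and multi-linear rules. *SIGMOD*, 1989.

[13] É. Payet and F. Mesnard. Nontermination inference of logic programs. *ACM Transactions on Programming Languages and Systems* 28(2), 2006. arXiv:cs/0406041.

[14] N. Pippenger. Pure versus impure Lisp. *ACM Transactions on Programming Languages and Systems* 19(2), 1997.

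[15] P. Rao, C. R. Ramakrishnan and I. V. Ramakrishnan. A thread in time saves tabling time. *JICSLP*, 1996.

[16] S. M. Shieber. A uniform architecture for parsing and generation. *COLING*, 1988.

[17] H. Tamaki and T. Sato. OLD resolution with tabulation. *ICLP*, 1986.

[18] S.-Å. Tärnlund. Horn clause computability. *BIT* 17, 1977.

[19] K. T. Tekle and Y. A. Liu. More efficient Datalog queries: subsumptive tabling beats magic sets. *SIGMOD*, 2011.

[20] S. Verbaeten, D. De Schreye and K. Sagonas. Termination proofs for logic programs with tabling. *ACM Transactions on Computational Logic* 2(1), 2001. arXiv:cs/0003045.
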